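# Penultimate Approximation of Maxima by Accelerated Max-Stable Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Products of $k$ generalized extreme value (GEV) distributions, called accelerated max-stable distributions, were introduced to model maxima from $k$ competing sources. We determine how closely they can approximate the maximum of a sample from one source. For a class of smooth tails, the least uniform error is asymptotic to a universal constant times the $(2k+1)/3$-th power of the least error of a single GEV law. For normal samples it has exact order $(\log n)^{-(4k+2)/3}$, which for $k=1$ is Cohen's penultimate rate. The lower bound holds over all $3k$ parameters, and comes from counting sign changes in the heat flow of the Airy function. We also obtain the exact order for several sources, the limiting ratio of the errors under linear and power normalization, and the number of spurious risks that a goodness-of-fit rule finds in homogeneous data.

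## 1 Introduction

The maximum of $n$ independent observations with distribution function (d.f.) $F$ has d.f. $F^n$. Its non-degenerate limits under linear normalization are the GEV laws
$$G(x)=\exp\left\{-\left[1+\gamma\,\frac{x-\mu}{\sigma}\right]_+^{-1/\gamma}\right\},$$
among them the Gumbel law $\Lambda(x)=\exp(-e^{-x})$. Under power normalization the limits are the $p$-max stable laws. Those on the positive half-line have the form $G(\log x)$.

For samples from several sources, Cao and Zhang (2021) obtained products of GEV laws as limits. Hu, Wang, Constantinescu, Zhang and Ling (2023) obtained products of $p$-max stable laws and their left truncations. They compared the two normalizations by simulation. They also proposed to treat a significantly better fit of a two-factor product as evidence of competing risks.

An extra factor can, however, simply compensate for slow convergence. For normal maxima the best Gumbel approximation has error of order $1/\log n$ (Hall, 1979). Letting $\gamma$ depend on $n$ gives the penultimate approximation of Fisher and Tippett (1928), whose error has order $(\log n)^{-2}$ (Cohen, 1982). Gomes (1984) and Gomes and de Haan (1999) developed this one-factor theory for general $F$.

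Higher accuracy has been reached by transformations or expansions adapted to $F$. For example, Zhu and Xiao reach $(\log n)^{-3}$ by transforming squared normal extremes; see also Zarfaty, Barkai and Kessler (2021). Those results do not say what the accelerated model itself can achieve. We ask two questions, which do not appear to have been studied for any $k\ge2$.

- **A.** How close to $F^n$ can a product of $k$ max-stable laws be?
- **B.** Which normalization gives the closer product, and by how much?

Theorem 2.1 answers A in terms of a small parameter $\varepsilon_n$ determined by $F$. Counting parameters would suggest an error of order $\varepsilon_n^{3k}$. The true order is $\varepsilon_n^{2k+1}$, because of an obstruction in a moment problem for Gaussian mixtures (Proposition 2.1). Theorem 2.2 treats several sources, and Corollary 3.1 answers B.

Several ideas in the proofs are borrowed. The construction adapts Lindsay's (1989) moment-matrix estimator for normal mixtures. Gauss quadrature was used to merge nearby Fréchet factors by de Gusmão, Teixeira and de Oliveira (2026). Counting zeros of Gaussian mixtures along the heat flow is the method of Kalai, Moitra and Valiant (2010), and Zhang and Zhang (2026) use such a count for the moment problem with a Gaussian target. Our target has infinitely many sign changes, so a further argument is needed. Grouping factors by scale is in the spirit of Heinrich and Kahn (2018).

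Section 2 states the results, Section 3 discusses their consequences, and Section 4 gives examples. All proofs are in the Appendix.

## 2 Main Results

Let $\mathcal A_k$ be the set of products of $k$ GEV d.f.s, with no restriction on the parameters. Positive powers of a GEV d.f. are GEV, so $\mathcal A_k\subset\mathcal A_{k+1}$. For a d.f. $T$ put
$$d_k(T)=\inf_{H\in\mathcal A_k}\|T-H\|,\qquad \|f\|=\sup_x|f(x)|.$$
Define $d_k^p(T)$ in the same way with $p$-max stable factors.

**Assumption 1.** For all large $x$, $F$ is infinitely differentiable, $F'>0$, and the reciprocal hazard $a=(1-F)/F'$ has $a''\ne0$. With $\varepsilon=|aa''/2|^{1/3}$, as $x\to\infty$,
$$\varepsilon\to0,\qquad a'=o(\varepsilon),\qquad a^{j-1}a^{(j)}=o(\varepsilon^{j+1})\quad(j\ge3).$$

Define $b_n$ by $1-F(b_n)=1/n$, and set $a_n=a(b_n)$, $\xi_n=a'(b_n)$ and $\varepsilon_n=\varepsilon(b_n)$.

The answer to A involves the following functions, which do not depend on $F$. For $\vartheta=(w_j,\mu_j,\tau_j)_{j\le k}$ with $w_j\ge0$ and $\mu_j,\tau_j\in\mathbb R$, let
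$$Q_\vartheta(u)=e^{u^3/3}-\sum_{j=1}^k w_j e^{\mu_ju+\tau_ju^2}.$$
Write $\operatorname{ord}Q$ for the order of vanishing of $Q$ at $0$.

**Proposition 2.1.** *For every $k\ge1$, the largest possible value of $\operatorname{ord}Q_\vartheta$ is $2k+1$.*

Let $S_k$ be the set of $\vartheta$ attaining this value, and let $\kappa(\vartheta)$ be the coefficient of $u^{2k+1}$ in $Q_\vartheta$. Put
$$\kappa_k=\inf_{\vartheta\in S_k}|\kappa(\vartheta)|,\qquad E_N=\min_{P\text{ monic},\ \deg P=N}\|P\Lambda'\|,\qquad C_k=\kappa_kE_{2k+1}.$$

**Theorem 2.1.** *Let $F$ satisfy Assumption 1 and fix $k\ge1$.*

*(i) We have $0<C_k<\infty$ and*
$$d_k(F^n)\sim C_k\,\varepsilon_n^{2k+1}.$$

*(ii) If GEV d.f.s $G_{j,n}$ satisfy $\|F^n-\prod_{j\le k}G_{j,n}\|=O(\varepsilon_n^{2k+1})$, then all $k$ numbers $-\log G_{j,n}(b_n)$ are eventually bounded away from zero.*

In particular, $d_k(F^n)/d_1(F^n)^{(2k+1)/3}$ has a positive limit that does not depend on $F$. The numbers in (ii) have sum tending to one. Thus every factor of a rate-optimal fit takes a non-vanishing share of the exceedances, although there is only one source.

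Now take $r$ independent sources $F_1,\dots,F_r$ with sample sizes $n_1,\dots,n_r\to\infty$. Write $a_{(h)},b_{(h)},\varepsilon_{(h)}$ for the constants of $F_h$ at sample size $n_h$. Suppose that
$$\frac{a_{(h)}}{a_{(1)}}\to\lambda_h\in(0,\infty),\qquad \frac{b_{(h)}-b_{(1)}}{a_{(1)}}\to\beta_h\in\mathbb R,\qquad \lambda_1,\dots,\lambda_r\text{ distinct}.\tag{2.1}$$
This is the accelerated case, with limit law $\prod_h\Lambda((x-\beta_h)/\lambda_h)$.

**Theorem 2.2.** *If every $F_h$ satisfies Assumption 1 and (2.1) holds, then for fixed $k\ge r$,*
$$d_k\Big(\prod_{h=1}^rF_h^{n_h}\Big)\asymp\Delta:=\min_{\substack{k_1+\dots+k_r=k\\ k_h\ge1}}\ \max_h\ \varepsilon_{(h)}^{2k_h+1}.$$

**Remark 2.1.** a) The results transfer to minima by $x\mapsto-x$.

b) Allowing left-truncated products changes neither theorem. If the error tends to zero, the normalized truncation point tends to $-\infty$, and the lower bounds use only bounded normalized arguments.

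c) Assumption 1 places $F$ in the Gumbel domain but does not cover all of it. The gamma and lognormal laws are borderline cases, which we cover under power normalization only.

## 3 Discussions

### 3.1 Linear versus Power Normalization

Say that $F$ has a *smooth Weibull-type tail of index* $\nu>0$ if, for some $c>0$,
$$a(x)=cx^{1-\nu}(1+\eta(x)),\qquad x^j\eta^{(j)}(x)\to0\quad(j\ge0).\tag{3.1}$$

**Corollary 3.1.** *Under (3.1),*
$$d_k^p(F^n)\sim C_k\,(2\log^2n)^{-(2k+1)/3}.$$
*If $\nu\ne1$, then also*
$$\frac{d_k(F^n)}{d_k^p(F^n)}\to\Big|1-\frac1\nu\Big|^{(2k+1)/3}.$$

So for every $k$, power normalization is better when $\nu<1/2$, and linear normalization is better when $\nu>1/2$, $\nu\neq1$. The advantage grows geometrically with $k$.

### 3.2 Detection of Competing Risks

Let $\widehat T$ be the empirical d.f. of $m$ independent block maxima, each with d.f. $F^n$. Estimate the number of risks by the smallest model that fits:
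$$\widehat k=\inf\{k:\ d_k(\widehat T)\le m^{-1/2}\log m\}.$$

**Corollary 3.2.** *Assume (3.1) with $\nu\ne1$. If $m\asymp(\log n)^\beta$ with $\beta>0$, then*
$$\mathbb P\Big\{\widehat k=\max\Big(1,\Big\lceil\frac{3\beta-4}{8}\Big\rceil\Big)\Big\}\to1.$$
*If $\log m/\log\log n\to\infty$, then $\widehat k\to\infty$ in probability. With $d_k^p$ in place of $d_k$, both statements hold for every $\nu>0$.*

A second risk is thus reported for homogeneous data as soon as $\beta>4$. This is an asymptotic statement. It makes no claim about the data sets analysed by Hu et al.

## 4 Examples

**Example 4.1 (Normal, general error, Weibull and gamma).** Suppose that $F'(x)$ is proportional to $x^q\exp(-\theta x^\nu)$ for large $x$. Then
$$a(x)=\frac{x^{1-\nu}}{\theta\nu}\int_0^\infty e^{-v}\Big(1+\frac{v}{\theta x^\nu}\Big)^{(q+1)/\nu-1}dv.$$
The integral is a smooth function of $x^{-\nu}\in[0,\infty)$, so (3.1) holds. For the normal law,
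$$d_k(\Phi^n)\sim C_k(2\log n)^{-(4k+2)/3},\qquad d_k^p(\Phi^n)\sim2^{(2k+1)/3}d_k(\Phi^n).$$
The first formula also gives $d_k^p$ for the lognormal law.

**Example 4.2 (Normal and normal).** Take $F_1=\Phi$ and $F_2(x)=\Phi(x/s)$ with $s>1$, and let $n_2=\lfloor1/(1-F_2(b_{(1)}))\rfloor$. Then (2.1) holds with $\lambda_2=s^2$ and $\beta_2=0$, and $\log n_2\asymp\log n_1$. For $k\ge2$ the least error has order
$$(\log n_1)^{-(4\lfloor k/2\rfloor+2)/3}.$$
A third factor does not improve the order, but a fourth does.

**Example 4.3 (The first two constants).** Clearly $\kappa_1=1/3$. For $k=2$ the calculation is a case of Pearson's (1894) method of moments.

On $S_2$ the weights define a centred two-point law with $\mu_1\ne\mu_2$. Put $\alpha=-\mu_1\mu_2>0$ and $\beta=\mu_1+\mu_2$. Its cumulant function $K$ has derivatives
$$\alpha,\quad \alpha\beta,\quad \alpha(\beta^2-2\alpha),\quad \alpha\beta(\beta^2-8\alpha)$$
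of orders $2,\dots,5$ at zero. Write $\tau_j=\tau_0+g\mu_j/2$. The mixture then has logarithm $\tau_0u^2+K(u+gu^2/2)$.

With $b=\beta+3g$, the conditions at orders three and four are $\alpha b=2$ and $2\alpha=b^2-6g^2$. With $t=g/b$, they give $b^3=4/(1-6t^2)$, and the fifth derivative is $-6b^2(1-t-2t^2-2t^3)$. Hence
$$\kappa_2=\frac{4^{2/3}}{20}\min_{6t^2<1}\frac{1-t-2t^2-2t^3}{(1-6t^2)^{2/3}}\approx0.097.$$

## A Appendix

Section A.1 treats the moment problem, and Section A.2 connects it with GEV factors. The theorems and corollaries are proved in Sections A.3–A.5.

### A.1 Proof of Proposition 2.1 and Related Lemmas

Let $g_t(x)=(4\pi t)^{-1/2}e^{-x^2/(4t)}$, so that $\int e^{ux}g_t(x-\mu)\,dx=e^{\mu u+tu^2}$. A *pattern* of a function is an alternating sequence of strict signs that it takes at increasing points. We use three facts.

**(F1)** For bounded measurable $f$, every pattern of $g_t*f$ is a pattern of $f$. This is the variation-diminishing theorem: the number of sign changes does not increase, and if it is unchanged, so is the order of the signs (Karlin, 1968, Ch. 5, Theorem 3.1).

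**(F2)** Every pattern of a pointwise limit is eventually a pattern of the approximating functions.

**(F3)** Let $Q$ be a real entire function with $|Q(iv)|\le Ce^{Cv^2}$ for real $v$, and $\operatorname{ord}Q=N<\infty$. For large $t$ put
$$D_t(x)=\frac1{2\pi}\int Q(iv)e^{-tv^2-ivx}\,dv.$$
By dominated convergence, $t^{(N+1)/2}D_t(\sqrt t\,x)$ tends to a nonzero multiple of $g_1^{(N)}(x)$. So for large $t$, $D_t$ has at least $N$ sign changes in a range $|x|\le C'\sqrt t$.

**Lemma A.1.** *Let $P$ be a real polynomial of degree at most $d$. For $j\le m$ let $w_j\ge0$ and $(\mu_j,\tau_j)\ne(0,0)$. If $P,w_1,\dots,w_m$ are not all zero, then*
$$\operatorname{ord}\Big(P(u)-\sum_{j\le m}w_je^{\mu_ju+\tau_ju^2}\Big)\le d+2m.$$

*Proof.* Discard zero terms and merge equal exponentials. The function is not identically zero, because exponentials of distinct polynomials without constant term are linearly independent over the polynomials. In (F3) we have
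$$D_t=P(-\partial)g_t-\sum_jw_jg_{t+\tau_j}(\cdot-\mu_j).$$
This is the heat flow, started from zero, to which $P(-\partial)\delta_0$ is added at time $0$ and $-w_j\delta_{\mu_j}$ at time $-\tau_j$.

Replace each point mass by a uniform density on a short interval, and $\partial$ by the difference quotient whose step is the length of that interval. Each addition becomes a step function with $\deg P+1$ adjacent steps or with one step. All heights tend to infinity in modulus as the length shrinks. Choose the lengths in chronological order, so small that each addition dominates, on its support, the bounded function already present.

An addition with $i$ steps then creates at most $i+1$ sign changes, and the first addition creates at most $i-1$. By (F1), the total at time $t$ is at most $(d+2)+2m-2$. Let the lengths tend to zero and apply (F2) and (F3). ∎

**Lemma A.2.** *For $k\ge0$ and every $\vartheta$, $\operatorname{ord}Q_\vartheta\le2k+1$.*

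*Proof.* We may assume that $k\ge1$ and all $w_j>0$. Growth at $+\infty$ shows that $N=\operatorname{ord}Q_\vartheta$ is finite. The function
$$A(x,t)=e^{tx+2t^3/3}\operatorname{Ai}(x+t^2)$$
solves $\partial_tA=\partial_x^2A$ for all real $t$. The classical formula $\int e^{px}\operatorname{Ai}(x)\,dx=e^{p^3/3}$, valid for $\operatorname{Re}p>0$, gives
$$\int e^{ux}A(x,t)\,dx=e^{u^3/3+tu^2}\qquad(\operatorname{Re}u>-t).$$
Thus in (F3), $D_t=A(\cdot,t)-\sum_jw_jg_{t+\tau_j}(\cdot-\mu_j)$.

We remove the oscillating part of $A$. Let $z$ be the largest zero of $\operatorname{Ai}$, and put
$$A^+(x,t)=A(x,t)\,\mathbb I\{x>z-t^2\}\ge0.$$
Define $D_t^+$ with $A^+$ in place of $A$. For large $t$ it agrees with $D_t$ on $|x|\le C'\sqrt t$. Fix $t_1>\max_j(-\tau_j)$ so large that $D^+_{t_1}$ has at least $N$ sign changes, and fix $t_0<\min_j(-\tau_j)$.

Take nested partitions $\pi$ of $[t_0,t_1]$ that contain all the times $-\tau_j$ and have mesh tending to zero. Start from $A^+(\cdot,t_0)$ and run the heat flow. At each $t\in\pi$, set the function to zero on $x\le z-t^2$. The result at time $t_1$ is
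$$A^\pi(x)=\mathbb E_x\big[A^+(X_{t_1-t_0},t_0);\ X_{t_1-t}>z-t^2\text{ for all }t\in\pi\big],$$
where $X$ is Brownian motion with generator $\partial_x^2$.

A Brownian path that hits a smooth curve almost surely crosses it at once. So in the limit the condition holds for all $t\in[t_0,t_1]$, up to a null event. On this time interval, $A$ is bounded to the right of the curve and vanishes on it. Optional stopping for $A(X_s,t_1-s)$ therefore gives $A^\pi\to A^+(\cdot,t_1)$ pointwise.

Now subtract, at each time $-\tau_j$, a box function of mass $w_j$ centred at $\mu_j$, with height greater than $\|A^+(\cdot,t_0)\|$. Let the boxes follow the heat flow without being cut off. Let $p$ be the largest number of plus signs in a pattern of the difference. Initially $p=1$, and it changes as follows.

- Convolution does not increase $p$, by (F1).
- A cut-off does not increase $p$. It makes the difference non-positive on a left half-line and leaves it unchanged elsewhere.
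- A box increases $p$ by at most one. It makes the difference negative on an interval and leaves it unchanged elsewhere.

Hence $p\le k+1$ at time $t_1$. Refine the partitions and shrink the boxes. By (F2), the same bound holds for $D^+_{t_1}$.

Finally, $\operatorname{Ai}(x)=\exp\{-(2/3+o(1))x^{3/2}\}$, so $D^+_{t_1}$ is positive near $+\infty$. A longest pattern therefore ends with a plus sign and has length at most $2k+2$. Thus $N\le2k+1$. ∎

**Proof of Proposition 2.1.** By Lemma A.2, it remains to attain the order $2k+1$. For a polynomial $\phi$ define
$$L_t(\phi)=\phi(\partial_u)\,e^{u^3/3+tu^2}\big|_{u=0}.$$
Differentiating the exponential gives
$$L_t(x\phi)=L_t(\phi''+2t\phi').\tag{A.1}$$

Consider the form $L_t(pq)$ on polynomials of degree at most $k$. It is positive definite for large $t$, since $L_t((x/\sqrt t)^i)$ tends to the $i$-th moment of $N(0,2)$. It is not positive definite at $t=0$, since $L_0(x^2)=0$. Let $t_*$ be the largest $t$ at which it is not positive definite, and write $L=L_{t_*}$. The form is then positive semidefinite and singular.

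Choose $p\ne0$ of least degree with $L(p^2)=0$. It is not constant, and Cauchy–Schwarz gives $L(pq)=0$ whenever $\deg q\le k$. By (A.1) and minimality,
$$L(xp^2)=2L\big((p')^2\big)>0.$$
Hence $\deg(xp)>k$, so $\deg p=k$. The form is thus positive definite in degrees below $k$, and $p$ is its $k$-th orthogonal polynomial.

Gauss quadrature at the real simple zeros $\mu_j$ of $p$ gives weights $w_j>0$ with $L(\phi)=\sum_jw_j\phi(\mu_j)$ for $\deg\phi\le2k-1$. Both sides vanish at $p^2$, so the identity extends to degree $2k$. That is,
$$e^{u^3/3+t_*u^2}-\sum_jw_je^{\mu_ju}=O(u^{2k+1}).$$
Take all $\tau_j=-t_*$. ∎

The next lemma is needed for the exact constant.

**Lemma A.3.** *At every $\vartheta\in S_k$ all weights are positive, and the map $\Psi(\vartheta)=(Q_\vartheta^{(i)}(0))_{0\le i\le2k}$ has rank $2k+1$.*

*Proof.* The weights are positive and the pairs $(\mu_j,\tau_j)$ are distinct, since otherwise Lemma A.2 would apply with $k-1$.

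Suppose the rank is smaller. Then some real polynomial $\phi\ne0$ of degree at most $2k$ satisfies
$$\phi(\partial_u)\big[u^ie^{\mu_ju+\tau_ju^2}\big]_{u=0}=0\qquad(i=0,1,2;\ j\le k).$$
Equivalently, with $\phi_\tau=e^{\tau\partial^2}\phi$, each $\mu_j$ is a zero of $\phi_{\tau_j}$ of multiplicity at least three.

Let $Z(\tau)$ count the real zeros of $\phi_\tau$ with multiplicity. By Rolle's theorem, the operators $1\pm c\partial$ do not reduce the number of real zeros. Neither does $e^{-h\partial^2}=\lim_m(1-h\partial^2/m)^m$ for $h>0$. Hence $Z$ is non-increasing.

At a zero $\mu$ of $\phi_\tau$ of multiplicity $q\ge3$, the polynomial $h^{-q/2}\phi_{\tau+h}(\mu+\sqrt h\,y)$ tends to a nonzero multiple of $e^{\partial^2}y^q$ as $h\downarrow0$. This is a Hermite polynomial of imaginary argument, with at least $q-1$ non-real zeros. So each of the $k$ pairs lowers $Z$ by at least two just after its time $\tau_j$.

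Suppose that $i\ge1$ of the pairs have the largest $\tau_j$. Then $Z\ge3i$ at that time, and
$$\deg\phi\ge3i+2(k-i)>2k,$$
a contradiction. ∎

### A.2 Local Expansions

We write the proofs for $a''>0$. If $a''<0$, then $e^{u^3/3}$ becomes $e^{-u^3/3}$, and the results of Section A.1 apply after the substitution $u\mapsto-u$.

Put
$$V_n(x)=n\{1-F(b_n+a_nx)\},\qquad U_n(x)=(1+\xi_nx)^{-1/\xi_n},$$
with $U_n(x)=e^{-x}$ if $\xi_n=0$. The inequality $0\le e^{-y}-(1-y/n)^n\le y^2e^{-y}/n$, valid for $0\le y\le n$, gives
$$\|F^n(b_n+a_n\,\cdot)-e^{-V_n}\|\le1/n.\tag{A.2}$$

From now on a *factor* means a function $W(x)=-\log G(b_n+a_nx)$, where $G$ is GEV with shape $\gamma$. There is a real $\sigma$ such that $-W/W'=\sigma+\gamma x$ on $\{\sigma+\gamma x>0\}$. Off this set, $W$ is $0$ or $\infty$. If $\sigma>0$, then $W(x)=W(0)(1+\gamma x/\sigma)^{-1/\gamma}$ on this set. A positive multiple of a factor is a factor with the same $(\sigma,\gamma)$.

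Let $0<s_n\to0$. We say that $f_n$ *has profile $Q$ at scale $s_n$* if, for all $i\ge0$ and $C>0$,
$$s_n^{-i}f_n^{(i)}(x)\to Q^{(i)}(0)\quad\text{uniformly for }|x|\le C\log(1/s_n).$$
By the product and chain rules, profiles respect sums, products and exponentials. They respect reciprocals when $Q(0)\ne0$. If $f_n(0)=0$ and $f_n'/s_n$ has profile $Q$, then $f_n$ has profile $\int_0^uQ$.

**Lemma A.4.** *Under Assumption 1:*

*(a) $1/\varepsilon_n=o(\log n)$.*

*(b) $V_n/U_n$ has profile $e^{u^3/3}$ at scale $\varepsilon_n$.*

*(c) Let $s_n\to0$ with $\varepsilon_n=O(s_n)$. If factors $W_n$ satisfy $(\sigma_n-1)/s_n\to\mu$ and $(\gamma_n-\xi_n)/(2s_n^2)\to\tau$, then $W_n/(W_n(0)U_n)$ has profile $e^{\mu u+\tau u^2}$ at scale $s_n$.*

*Proof.* Differentiating $2\varepsilon^3=aa''$ gives
$$\frac{a\varepsilon'}{\varepsilon^2}=\frac{a'\,aa''+a^2a'''}{6\varepsilon^4}\to0.$$
Thus $(1/\varepsilon)'=o(1/a)$. Since $1/a$ is the derivative of $-\log(1-F)$, part (a) follows.

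The function $\rho=a/\varepsilon$ satisfies $\rho'\to0$, and both $(\log a)'$ and $(\log\varepsilon)'$ are $o(1/\rho)$. Hence $\rho(b_n)=o(b_n)$. Moreover, uniformly for $|y-b_n|\le\rho(b_n)$,
$$\rho(y)\sim\rho(b_n),\qquad a(y)\sim a_n,\qquad \varepsilon(y)\sim\varepsilon_n.$$

Put $\alpha_n(x)=a(b_n+a_nx)/a_n$ and $\ell_n(x)=1+\xi_nx$. Uniformly for $|x|\le1/\varepsilon_n$, we get $\alpha_n''\sim2\varepsilon_n^3$ and $\alpha_n^{(j)}=o(\varepsilon_n^{j+1})$ for $j\ge3$. The function $\alpha_n-\ell_n$ and its derivative vanish at $0$, so $(\alpha_n-\ell_n)/\varepsilon_n$ has profile $u^2$. Since $\xi_n=o(\varepsilon_n)$, both $\ell_n$ and $\alpha_n$ have profile $1$. Part (b) now follows from
$$\big(\log(V_n/U_n)\big)'=\frac{\alpha_n-\ell_n}{\alpha_n\ell_n}.$$

For (c), use the same identity with $\sigma_n+\gamma_nx$ in place of $\alpha_n$. At scale $s_n$, the function $(\sigma_n+\gamma_nx-\ell_n)/s_n$ has profile $\mu+2\tau u$. ∎

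The parameters of an approximating product need not lie at scale $\varepsilon_n$. The next two lemmas show that no other scale helps.

**Lemma A.5.** *Let $W_{1,n},\dots,W_{j,n}$ be factors with $(\sigma_{i,n},\gamma_{i,n})\to(1,0)$ and $W_{i,n}(0)$ bounded. Put*
$$R_n=\Big(V_n-\sum_{i\le j}W_{i,n}\Big)\Big/U_n.$$
*Along a subsequence, there are numbers $B_n\ge c\,\varepsilon_n^{2j+1}$, with $c>0$, and a polynomial $P\neq0$ such that $R_n/B_n\to P$ locally uniformly. For $j=0$ one may take $B_n=1$.*

*If moreover $B_n=O(\varepsilon_n^{2j+1})$, then along this subsequence $R_n$ has profile $Q_\vartheta$ at scale $\varepsilon_n$, where $\vartheta\in S_j$ and $w_i=\lim W_{i,n}(0)$.*

*Proof.* The case $j=0$ follows from Lemma A.4(b). Otherwise we suppress $n$ and pass to subsequences freely.

Put $s_i=|\sigma_i-1|+|\gamma_i-\xi|^{1/2}$. Group the factors into levels $0,\dots,p$ with scales
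$$\varepsilon=\rho_0\ll\rho_1\ll\dots\ll\rho_p\ll\rho_{p+1}:=1,$$
where $\ll$ means that the ratio tends to zero. Level $0$, which may be empty, has $s_i=O(\varepsilon)$. At level $l\ge1$, each $s_i/\rho_l$ has a finite positive limit. Let $j_l$ be the size of level $l$. Let $R_l$ be defined like $R_n$, but using only the levels up to $l$.

We construct numbers $B_l>0$ such that $R_l/B_l$ has a profile at scale $\rho_l$ whose order $q_l$ satisfies
$$q_l\le2(j_0+\dots+j_l)+1.$$
For $l=0$ take $B_0=1$ and use Lemmas A.4 and A.2.

Given $B_l$, put
$$B'=\max_{i\le q_l}\rho_{l+1}^{-i}|R_l^{(i)}(0)|.$$
The term $i=q_l$ shows that $B'\ge cB_l(\rho_l/\rho_{l+1})^{q_l}$. Hence for $i>q_l$,
$$\rho_{l+1}^{-i}R_l^{(i)}/B'=O\big((\rho_l/\rho_{l+1})^{i-q_l}\big)\to0$$
uniformly for $|x|\le C\log(1/\rho_l)$. For $i\le q_l$, the same quantities at $x=0$ converge along a subsequence, and the largest has modulus one.

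If $l<p$, Taylor's formula now shows that $R_l/B'$ has a polynomial profile $P\ne0$, of degree at most $q_l$, at scale $\rho_{l+1}$. Let $B_{l+1}$ be $B'$ plus the sum of the $W_i(0)$ at level $l+1$. By Lemma A.4(c), along a subsequence $R_{l+1}/B_{l+1}$ has profile
$$vP(u)-\sum_{i\in\text{level }l+1}w_ie^{\mu_iu+\tau_iu^2},\qquad v,w_i\ge0,\quad v+\sum w_i=1.$$
Here $(\mu_i,\tau_i)\ne(0,0)$ by the definition of the level. Lemma A.1 gives $q_{l+1}\le q_l+2j_{l+1}$, which completes the induction.

If $l=p$, Taylor's formula gives instead $R_p/B'\to P\ne0$ locally uniformly. Take $B=B'$. Since every $q_l\le2j+1$,
$$B\ge c\prod_{l=0}^p\Big(\frac{\rho_l}{\rho_{l+1}}\Big)^{q_l}\ge c\,\varepsilon^{2j+1}\Big(\frac{\rho_1}{\varepsilon}\Big)^{2j+1-q_0}.$$
This proves the lower bound. If $B=O(\varepsilon^{2j+1})$, then $q_0=2j+1$. This forces $j_0=j$ and proves the last assertion. ∎

**Lemma A.6.** *Let $\lambda_1,\dots,\lambda_r>0$ be distinct, and let $P_1,\dots,P_r$ be polynomials, not all zero. Consider finitely many sequences of factors whose parameters $(\sigma,\gamma)$ have no $(\lambda_h,0)$ as a limit point. Their sum cannot converge uniformly on $[0,1]$ to $\sum_hP_h(x)e^{-x/\lambda_h}$.*

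*Proof.* Suppose it does. The factors are non-negative, so each is uniformly bounded on $[0,1]$ for large $n$. Pass to a subsequence along which each vector $(\sigma,\gamma)$ converges in direction, and its length converges in $[0,\infty]$. Each limiting direction defines a nonzero affine function. Choose a compact interval $J\subset[0,1]$ of positive length on which none of these vanishes.

If such a function is negative on $J$, the corresponding factor is eventually zero there. Otherwise integrate $-W'/W=1/(\sigma+\gamma x)$. Along a further subsequence the factor converges in the interior of $J$, and its limit is:

- zero, if the length tends to $0$;
- a constant, if the length tends to $\infty$;
- otherwise, a multiple of $(\sigma+\gamma x)^{-1/\gamma}$ with $\gamma\ne0$, or of $e^{-x/\sigma}$ with $\sigma>0$ different from every $\lambda_h$.

Move the exponentials to one side. A nonzero exponential polynomial, all of whose exponents are negative multiples of $x$, then equals a combination of constants and real powers of affine functions. Continue this identity analytically to the line $\operatorname{Im}x=1$. As $\operatorname{Re}x\to-\infty$, the first side grows exponentially and the second at most polynomially. This is a contradiction. ∎

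### A.3 Proof of Theorem 2.1

Write $N=2k+1$. By (A.2) and Lemma A.4(a), replacing the normalized $F^n$ by $e^{-V_n}$ costs $o(\varepsilon_n^N)$.

*Upper bound.* Fix $\vartheta_*\in S_k$. Let $P$ be $\kappa(\vartheta_*)$ times a monic polynomial attaining $E_N$. For $\vartheta$ near $\vartheta_*$, take the factors with
$$W_j(0)=w_j,\qquad\sigma_j=1+\varepsilon_n\mu_j,\qquad\gamma_j=\xi_n+2\varepsilon_n^2\tau_j.$$
Put $R_n=(V_n-\sum_jW_j)/U_n$ and $\Psi_n(\vartheta)=(\varepsilon_n^{-i}R_n^{(i)}(0))_{i\le2k}$. By Lemma A.4, the continuous maps $\Psi_n$ converge to $\Psi$ uniformly near $\vartheta_*$.

By Lemma A.3, $\Psi$ has a continuous right inverse $\zeta$ on a closed ball about $0$, with $\zeta(0)=\vartheta_*$. Let $v_n=(\varepsilon_n^{N-i}P^{(i)}(0))_{i\le2k}$, so that $v_n\to0$. The map
$$v\mapsto v-\Psi_n(\zeta(v))+v_n$$
tends to zero uniformly on the ball. By Brouwer's theorem it has a fixed point for large $n$, and these fixed points tend to zero. We obtain $\vartheta_n\to\vartheta_*$ with $\Psi_n(\vartheta_n)=v_n$.

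For these parameters, $R_n^{(i)}(0)=\varepsilon_n^NP^{(i)}(0)$ for $i<N$, and $R_n$ has profile $Q_{\vartheta_*}$. Put $L_n=(N+1)\log(1/\varepsilon_n)$. Taylor's formula gives
$$R_n(x)=\varepsilon_n^N\{P(x)+o(1)|x|^N\}\quad\text{uniformly for }|x|\le L_n.$$
On this range $U_n$, $V_n$ and $\sum_jW_j$ are all $e^{-x}(1+o(1))$, because $\xi_nL_n^2\to0$. The mean value theorem yields
$$\varepsilon_n^{-N}\big(e^{-\sum_jW_j}-e^{-V_n}\big)=\{P(x)+o(1)|x|^N\}\,U_n(x)\exp\{-e^{-x}(1+o(1))\}.$$
The right side tends to $P\Lambda'$ locally uniformly, and is dominated by $C(1+|x|^N)e^{-x}\exp(-e^{-x}/2)$. So the convergence is uniform on $|x|\le L_n$.

Outside this range, monotonicity puts both $e^{-V_n}$ and $e^{-\sum_j W_j}$ within $O(\varepsilon_n^{N+1})$ of $0$ on the left and of $1$ on the right. Taking the infimum over $\vartheta_*$ gives
$$\limsup_n\varepsilon_n^{-N}d_k(F^n)\le\kappa_kE_N.\tag{A.3}$$

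*Lower bound.* Let $H_n\in\mathcal A_k$ satisfy $\delta_n=\|H_n-F^n\|=O(\varepsilon_n^N)$, and start from any subsequence. Taking logarithms shows that the factors of $H_n$ satisfy
$$V_n-\sum_{i\le k}W_{i,n}=O(\varepsilon_n^N)\quad\text{locally uniformly}.\tag{A.4}$$
Along a further subsequence, $j$ of the factors have parameters tending to $(1,0)$, and the others stay away from $(1,0)$. Apply Lemma A.5 to the former.

If $B_n/\varepsilon_n^N$ were unbounded, dividing (A.4) by $B_n$ along a subsequence would contradict Lemma A.6. Hence $c\,\varepsilon_n^{2j+1}\le B_n=O(\varepsilon_n^N)$. Therefore $j=k$, and $R_n$ has profile $Q_\vartheta$ for some $\vartheta\in S_k$. Its weights are positive by Lemma A.3, which proves (ii).

The functions $R_n/\varepsilon_n^N$ are locally bounded, and their $N$-th derivatives tend locally uniformly to $N!\,\kappa(\vartheta)$. Along a further subsequence they converge to a polynomial $P$ of degree $N$ with leading coefficient $\kappa(\vartheta)$. Then
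$$\varepsilon_n^{-N}(H_n-F^n)(b_n+a_nx)\to P(x)\Lambda'(x)$$
for every $x$. Along this subsequence,
$$\liminf\varepsilon_n^{-N}\delta_n\ge|\kappa(\vartheta)|E_N\ge\kappa_kE_N.$$

Choose $H_n$ with $\delta_n=d_k(F^n)+o(\varepsilon_n^N)$ and compare with (A.3). This gives $\varepsilon_n^{-N}d_k(F^n)\to C_k$. It also gives $\kappa_k=|\kappa(\vartheta)|$, which is positive because $\operatorname{ord}Q_\vartheta=N$. ∎

### A.4 Proof of Theorem 2.2

For the upper bound, approximate $F_h^{n_h}$ with $k_h$ factors by Theorem 2.1, and multiply. The error of the product is at most the sum of the errors.

For the lower bound, suppose that members of $\mathcal A_k$ have error $o(\Delta)$ along a subsequence. Work in the normalized coordinate of the first source, and put
$$V_{(h)}(x)=n_h\{1-F_h(b_{(1)}+a_{(1)}x)\}.$$
Since $\Delta\ge\varepsilon_{(h)}^{2k+1}$, Lemma A.4(a) gives $1/n_h=o(\Delta)$ for every $h$. Taking logarithms therefore yields
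$$\sum_hV_{(h)}-\sum_{i\le k}W_i=o(\Delta)\quad\text{locally uniformly}.\tag{A.5}$$

Along a subsequence, each factor either has $(\sigma,\gamma)\to(\lambda_h,0)$ for one $h$, or stays away from all these points. Let $I_h$ index the factors of the first kind for source $h$, and put $j_h=|I_h|$. By (2.1), their parameters tend to $(1,0)$ in the coordinate of source $h$. That coordinate tends to $(x-\beta_h)/\lambda_h$. Lemma A.5 thus gives, locally uniformly along a subsequence,
$$V_{(h)}-\sum_{i\in I_h}W_i=B_{(h)}\{P_h(x)e^{-x/\lambda_h}+o(1)\}.$$
Here $P_h\ne0$ and $B_{(h)}\ge c\,\varepsilon_{(h)}^{2j_h+1}$, with $B_{(h)}=1$ if $j_h=0$.

Since $\sum_hj_h\le k$, we have $B:=\max_hB_{(h)}\ge c\Delta$. Divide (A.5) by $B$, and pass to a subsequence along which every $B_{(h)}/B$ converges. At least one limit equals $1$. The remaining factors, divided by $B$, then contradict Lemma A.6. ∎

### A.5 Proofs of the Corollaries

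*Corollary 3.1.* Put $y=-\log(1-F(x))$. By (3.1), $y\sim x^\nu/(c\nu)$, and
$$a^{j-1}a^{(j)}=O(y^{-j})\quad(j\ge1),\qquad aa''=(1-1/\nu+o(1))\,y^{-2}.$$
For $\nu\ne1$ we have $\varepsilon\asymp y^{-2/3}$. Assumption 1 follows, since $1>2/3$ and $j>2(j+1)/3$ for $j\ge3$. Moreover $\varepsilon_n^3\sim|1-1/\nu|/(2\log^2n)$.

For power normalization, a product with no factor on the positive half-line has error tending to one. Any other product equals the product of its factors on the positive half-line, so it has the form $H(\log x)$ with $H\in\mathcal A_k$. Hence
$$d_k^p(F^n)=d_k(\widetilde F^n)+O(F(1)^n),$$
where $\widetilde F$ is the d.f. of $\log\max(X,1)$ for $X\sim F$.

The reciprocal hazard of $\widetilde F$ is $\widetilde a(z)=ce^{-\nu z}(1+\eta(e^z))$. It satisfies $\widetilde a^{\,j-1}\widetilde a^{(j)}\sim(-1/y)^j$ at $z=\log x$. So Assumption 1 holds for every $\nu>0$, with $\widetilde\varepsilon_n^{\,3}\sim1/(2\log^2n)$. Both claims follow from Theorem 2.1. ∎

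*Corollary 3.2.* The triangle inequality and the Dvoretzky–Kiefer–Wolfowitz inequality give
$$|d_k(\widehat T)-d_k(F^n)|\le\|\widehat T-F^n\|=O_{\mathbb P}(m^{-1/2}).$$
By Corollary 3.1, $d_k(F^n)\asymp(\log n)^{-(4k+2)/3}$. If $m\asymp(\log n)^\beta$, then with probability tending to one, a fixed $k$ is accepted when $(4k+2)/3\ge\beta/2$ and rejected otherwise. If $\log m/\log\log n\to\infty$, every fixed $k$ is rejected with probability tending to one. The proof for $d_k^p$ is the same. ∎
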